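# Iterated Expected-Posterior Priors: Random Imaginary Data for Model Comparison Beyond Normal Regression

Claude

*Autonomous unpublished manuscript*

**Summary:** The power-conditional-expected-posterior (PCEP) prior weakens a full-sized imaginary sample by raising its likelihood to a power $1/\delta$. This works well in normal regression, but not in general. We show that in normal regression the power can be replaced, exactly, by repeated application of the ordinary expected-posterior construction. Repetition makes sense in general models, and we study the resulting Bayes factors against a nested reference model with a proper prior. For smooth models on a compact convex parameter set, including singular models such as finite normal mixtures, $n$ repetitions give a Bayes factor within constant factors of the baseline Bayes factor, for every sample size $n$ and every data set. For regular models of fixed dimension, with possibly improper baselines and a compactly supported reference prior, we prove a local limit theorem. If the diffusion defined by the Fisher information and the baseline does not explode, the prior density converges locally uniformly to the corresponding heat flow of the reference prior. This determines the Bayes factor up to a factor $1+o_P(1)$. Compact support is not needed in exponential families. As a consequence, variable selection is consistent in logistic and Poisson regression with a fixed number of bounded covariates and a non-degenerate limiting design.

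## 1 Introduction

The expected-posterior (EP) prior of Pérez and Berger (2002) averages a baseline posterior over imaginary data generated from a reference model. It centres the competing models on a common null, and it removes the arbitrary constants of improper baselines. Its weak point is the imaginary sample. A small sample requires a choice of design points. A sample as large as the observed one gives a prior that collapses onto the null.

Fouskakis, Ntzoufras and Draper (2015) and Fouskakis and Ntzoufras (2016) resolved this for normal regression. They kept the whole design and raised the imaginary likelihood to the power $1/\delta$, with $\delta=n$. The second paper introduced the conditional version, the PCEP prior. It showed that the extra level of randomness increases parsimony and preserves the behaviour of BIC. It also anticipated that a hyperprior on $\delta$ would preserve this behaviour.

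The construction has proved hard to export. For exponential data, the density-normalized power likelihood returns the ordinary EP prior whatever the value of $\delta$ (Fouskakis, Ntzoufras and Perrakis, 2018, Section 2.3). Those authors proposed two unnormalized variants for generalized linear models, and supported their consistency empirically. Porwal and Rodríguez (2021) obtained consistency and a limiting prior after replacing the imaginary-data posterior by a normal approximation.

In this article we replace the power by repetition. We draw imaginary data, draw a parameter from the baseline posterior, draw new imaginary data from that parameter, and continue for $\delta$ rounds. In normal regression this reproduces the PCEP prior. In other models it requires no tempered likelihood, no normal approximation and no choice of design points.

The difficulty is to control the resulting Bayes factor. The null usually has baseline probability zero, and the likelihood examines the prior on sets of diameter $n^{-1/2}$. Convergence in distribution, or even in total variation, is therefore insufficient. We need pointwise control of a density produced by about $n$ successive posterior averages. Our two main results provide it.

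* Theorem 1 gives finite-sample upper and lower bounds on compact convex parameter sets. The bounds use only upper bounds on divergences, so they require neither identifiability nor independent observations.
* Theorem 2 treats regular models on open parameter sets and allows improper baselines. Under a non-explosion condition, it identifies the limiting prior and the constant term of the log Bayes factor.

The Markov chain behind the construction is that of Eaton (1992). Diaconis, Khare and Saloff-Coste (2008) diagonalized it in conjugate families. Cano, Salmerón and Robert (2008) iterated the EP construction between two models and used the stationary law, whereas we stop after finitely many rounds. The link with diffusions also has precedents: see Reali and Griffiths (2010) for the Wright–Fisher model, and Capdeville, Kim and Pal (2026) for convergence in law of a related Gibbs sampler. Lafferty and Lebanon (2005) used Fisher heat kernels for classification.

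Our proofs adapt the method of Nash (1958), as presented by Fabes and Stroock (1986) and applied to lattice chains by Stroock and Zheng (1997). We also use the forward–backward martingales of Lyons and Zheng (1988), and a localization in the spirit of Grigor'yan and Kajino (2017). The inequality of Chapman and Robbins (1951) supplies the ellipticity that these methods need.

Section 2 relates powers to repetition, and Section 3 defines the new prior. Sections 4 and 5 contain the finite-sample and limiting results. Section 6 gives examples and Section 7 discusses limitations. The longer proofs are in the Appendix.

## 2 The role of the power parameter in the PCEP prior

Consider the model $y\sim N_n(X\beta,\sigma^2I_n)$, conditionally on $\sigma^2$, with $X$ of full column rank and imaginary design $X^*=X$. Put $z=(X^TX)^{1/2}\beta/\sigma$. The baseline $g$-prior is then $z\sim N(0,g_0I)$.

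A draw from the PCEP prior is obtained in three steps. Draw $\beta$ from the prior of the reference model. Draw $y^*\sim N_n(X\beta,\delta\sigma^2I_n)$. Finally, draw a new coefficient vector from the baseline posterior under this inflated variance. We call the last two steps a *round*. An *ordinary round* has $\delta=1$.

**Proposition 1.** *The prior obtained after $j$ ordinary rounds is the PCEP prior with power parameter*
$$\delta=g_0\{(1+1/g_0)^j-1\}.$$
*With a flat baseline, it is the PCEP prior with $\delta=j$.*

*Proof.* Let $w=g_0/(g_0+\delta)$. A round sends $z$ to a normal vector with mean $wz$ and covariance $\delta w(1+w)I=g_0(1-w^2)I$. Composing two such transitions multiplies their values of $w$. Solving $g_0/(g_0+\delta)=\{g_0/(g_0+1)\}^j$ gives the formula. With a flat baseline, a round adds independent $N(0,2\delta I)$ noise. ∎

For the recommended value $g_0=n^2$, taking $n$ rounds gives $\delta=n+\tfrac12+O(1/n)$. Thus the power parameter essentially counts hierarchical levels of imaginary data.

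## 3 Iterated expected-posterior priors

### 3.1 Prior distribution and Bayes factor

Let the complete data vector $y$ have law $P_\theta$ and density $f_\theta(y)>0$, where $\theta\in\Theta\subset\mathbb R^d$. Let $\pi>0$ be a baseline prior density, possibly improper. Throughout, we assume that $m(y)=\int f_\theta(y)\pi(\theta)\,d\theta$ is finite for almost all $y$.

The reference model is nested in this model. Its prior is a probability measure $\pi_0$ on $\Theta$, and its marginal likelihood is $m_0(y)$.

An ordinary round has transition kernel
$$K(\theta,d\eta)=k(\theta,\eta)\pi(\eta)\,d\eta,\qquad k(\theta,\eta)=\int\frac{f_\theta(y^*)f_\eta(y^*)}{m(y^*)}\,dy^*,$$
where $dy^*$ denotes the dominating measure. Write $\theta_0,\theta_1,\dots$ for the resulting chain, and $k_\delta$ for its $\delta$-step density with respect to $\pi$. The *iterated expected-posterior (IEP) prior* is the law of $\theta_\delta$ when $\theta_0\sim\pi_0$:
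$$\pi^{IEP}_\delta(\eta)=h_\delta(\eta)\pi(\eta),\qquad h_\delta(\eta)=\int k_\delta(\theta,\eta)\,\pi_0(d\theta).$$

This prior is proper and does not depend on the normalization of $\pi$. It is unchanged by reduction to a sufficient statistic, and it transforms correctly under reparametrization. For $\delta=1$ it is the EP prior.

Let $m_\delta$ be the IEP marginal likelihood. The IEP and baseline Bayes factors against the reference model are $B_\delta=m_\delta/m_0$ and $B^N=m/m_0$. They satisfy
$$\frac{B_\delta}{B^N}=\int h_\delta(\eta)\,\pi(\eta\mid y)\,d\eta. \tag{1}$$

### 3.2 Parsimony

Inner products and norms refer to the measure $\pi(\theta)d\theta$. If $T(y)$ is the baseline posterior mean of $u\in L^2(\pi)$, then
$$Ku(\theta)=E_\theta T,\qquad \langle u,Ku\rangle=\int T^2m\,dy. \tag{2}$$
Hence $K$ is self-adjoint, with spectrum in $[0,1]$.

**Proposition 2.** *If $h_1\in L^2(\pi)$, the expectation of $B_\delta/B^N$ under $m_0$ is non-increasing in $\delta$.*

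*Proof.* By (1), the expectation is $\langle h_1,h_\delta\rangle=\langle h_1,K^{\delta-1}h_1\rangle$. Apply the spectral theorem. ∎

In this average sense, further levels of imaginary data can only favour a true reference model.

## 4 Finite-sample behaviour of the Bayes factor

In this section $\Theta$ is compact and convex, with non-empty interior. The baseline is a probability density with $1/b\le\pi\le b$. We assume that, for some $N\ge1$,
$$\chi^2(P_\eta\|P_\theta)\le N|\eta-\theta|^2\quad\text{whenever }N|\eta-\theta|^2\le1, \tag{3}$$
$$\mathrm{KL}(P_\eta\|P_\theta)\le N\quad\text{for all }\theta,\eta. \tag{4}$$
Here $\chi^2(P_\eta\|P_\theta)=\operatorname{Var}_\theta(f_\eta/f_\theta)$. The number $N$ plays the role of the sample size.

**Theorem 1.** *Under these assumptions, there is a constant $C=C(\Theta,b)$ and, for each $t>0$, a constant $c=c(\Theta,b,t)>0$ such that the following hold for all $\theta,\eta\in\Theta$.*

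*(a) For every $\delta\ge1$, $\;k_\delta(\theta,\eta)\le C\max\{1,N/\delta\}^{d/2}$.*

*(b) For every $\delta\ge tN$, $\;k_\delta(\theta,\eta)\ge c$.*

*(c) Suppose also that $y$ consists of $n$ i.i.d. observations. Let $\varphi(\theta)=E_\theta g(Y_1)$, where $|g|\le1$. For $\delta\le N$, the chain started at $\theta$ satisfies*
$$E|\varphi(\theta_\delta)-\varphi(\theta)|\le C\sqrt{(\delta/n)\log(2N/\delta)}.$$

By (1), parts (a) and (b) give, for every reference prior and every data set,
$$c\le B_\delta/B^N\le C\max\{1,1/t\}^{d/2}\qquad(\delta\ge tN). \tag{5}$$
The same bounds hold for any hyperprior supported on $\delta\ge tN$.

Conditions (3) and (4) hold with $N$ proportional to $n$ for independent observations whose individual $\chi^2$ divergences are at most a constant times $|\eta-\theta|^2$. This covers normal regression with known variance and uniformly Lipschitz mean functions, including reduced-rank regression with bounded covariates.

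It also covers finite mixtures of unit-variance normals, with bounded means and weights in the closed simplex. For one observation from such a mixture, with $\phi$ the standard normal density,
$$|f_\eta(y)-f_\theta(y)|\le C|\eta-\theta|e^{C|y|}\phi(y),\qquad f_\theta(y)\ge C^{-1}e^{-C|y|}\phi(y).$$
The null may therefore lie on the boundary, or at a point where the model is not identifiable.

In these models, take $\delta$ proportional to $n$. By (5), every expansion of the log baseline marginal likelihood with an $O_P(1)$ remainder also holds for the IEP marginal likelihood. This applies to BIC and to the singular expansion of Watanabe (2009), wherever they are valid for the baseline. Consistency is inherited as well. Part (c) shows that the prior still remembers the null: for small $\delta/n$ it favours distributions close to the reference model, uniformly in $n$.

## 5 Limiting behaviour of the prior and the marginal likelihood

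### 5.1 Assumptions

Now let $\Theta\subset\mathbb R^d$ be open and connected. For each $n$ we have a model and a baseline density $\pi_n$ as in Section 3. We suppress $n$ in $f_\theta$, $m$, $k$ and $h_\delta$. We assume that $\pi_n\to\pi$ locally uniformly, where $\pi$ is continuous and positive. None of these densities need be integrable. The reference prior $\pi_0$ is fixed.

For every compact $F\subset\Theta$, the following are to hold for large $n$, with positive constants depending on $F$.

**(A1) Smoothness.** $E_\theta(f_\eta/f_\theta)^3\le1+Cn|\eta-\theta|^2$ for $\theta,\eta\in F$ with $|\eta-\theta|\le n^{-1/2}$.

**(A2) Concentration of the baseline posterior.** $E_\theta\,\pi_n(|\eta-\theta|>x\mid y)\le Ce^{-cnx^2}$ for $\theta\in F$ and $0\le x\le1$.

**(A3) Local asymptotic normality.** For all $\theta\in\Theta$ and $z\in\mathbb R^d$, under $P_\theta$,
$$\log(f_{\theta+z/\sqrt n}/f_\theta)=z^TW_n-\tfrac12z^TI(\theta)z+o_P(1),\qquad W_n\Rightarrow N(0,I(\theta)),$$
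where $I$ is continuous and positive definite.

When $\pi_0$ does not have compact support in $\Theta$, we also use a density form of (A2).

**(A4)** $k(\theta,\eta)\le Cn^{d/2}\exp(-cn\min\{|\eta-\theta|^2,1\})$ for $\theta\in F$ and $\eta\in\Theta$.

All four conditions concern a single sample. The next result verifies them in standard settings.

**Proposition 3.** *(i) Let $\Theta$ be convex and $f_\theta(y)=\exp\{n(\theta^TS_n(y)-A_n(\theta))\}$, where $A_n''$ converges locally uniformly to a positive definite $I$. Put $D_n(\theta,\eta)=n^{-1}\mathrm{KL}(P_\theta\|P_\eta)$. Suppose that for each compact $F$ there is $n_0$ with*
$$\limsup_n\ \sup_{\theta\in F}\int e^{-n_0D_n(\theta,\eta)}\pi_n(\eta)\,d\eta<\infty. \tag{6}$$
*Then (A1)–(A4) hold. Condition (6) holds for a fixed proper baseline, and whenever $\pi_n(\eta)\le Ce^{C|\eta|}$.*

*(ii) Let the data be i.i.d. from a model that is differentiable in quadratic mean, with continuous positive definite information. Let the baseline be fixed and proper. For each compact $F$, suppose that one observation satisfies $E_\theta(f_\eta/f_\theta)^3\le1+C|\eta-\theta|^2$ for sufficiently close $\theta,\eta\in F$. Suppose also that some bounded vector statistic $g$ of one observation satisfies*
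$$|E_\eta g-E_\theta g|\ge c_0\min\{|\eta-\theta|,1\}\qquad(\theta\in F,\ \eta\in\Theta),$$
*with $c_0>0$. Then (A1)–(A3) hold.*

### 5.2 The limiting prior

Define
$$L=\pi^{-1}\operatorname{div}(\pi I^{-1}\nabla).$$
For the Jeffreys baseline, $L$ is the Laplace–Beltrami operator of the Fisher metric.

Let $p_t(\theta,\eta)$ be the minimal heat kernel of $L$ with respect to $\pi$. It is the increasing limit of the Dirichlet heat kernels on smooth bounded domains exhausting $\Theta$. We call $L$ *non-explosive* if $\int p_t(\theta,\eta)\pi(\eta)d\eta=1$ for all $t$ and $\theta$. Put
$$h_t^\infty(\eta)=\int p_t(\theta,\eta)\,\pi_0(d\theta)>0.$$

**Theorem 2.** *Assume (A1)–(A3). Assume also that $\pi_0$ has compact support in $\Theta$, or that (A4) holds. Let $\delta=\delta_n$ satisfy $\delta/n\to t\in(0,\infty)$.*

*(a) Every subsequence of $h_\delta$ has a further subsequence that converges locally uniformly to a continuous function $h\ge h_t^\infty$.*

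*(b) For every $\theta\in\Theta$, in the reference model or not, $E_\theta|B_\delta/B^N-h_\delta(\theta)|\to0$. Moreover, under $P_\theta$,*
$$\log m_\delta(y)=\log f_\theta(y)-\frac d2\log n+O_P(1). \tag{7}$$

*(c) If $L$ is non-explosive, then $h_\delta\to h_t^\infty$ locally uniformly. The IEP prior converges in total variation to $h_t^\infty\pi$ and, under every $P_\theta$,*
$$\log B_\delta=\log B^N+\log h_t^\infty(\theta)+o_P(1). \tag{8}$$

*If instead $\delta/n\to0$, the IEP prior converges weakly to $\pi_0$.*

Thus a number of rounds of order $n$ is enough to prevent collapse onto the null, and any smaller order is not. Part (c) is the intrinsic consistency criterion of Bayarri et al. (2012), with an explicit limit. The default $\delta=n$ corresponds to running the heat flow for one unit of time.

### 5.3 A hyperprior on the number of rounds

**Corollary 1.** *Under the assumptions of Theorem 2, let $\delta=\lceil n\tau\rceil$, where $\tau$ has a fixed probability distribution $G$ on $[t_0,\infty)$ and $t_0>0$. Then (7) holds for the resulting mixture prior. If $L$ is non-explosive, (8) holds with $\int h_t^\infty(\theta)\,G(dt)$ in place of $h_t^\infty(\theta)$.*

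For such hyperpriors, the BIC behaviour anticipated by Fouskakis and Ntzoufras (2016) therefore holds well beyond the normal model.

### 5.4 Variable selection

**Corollary 2.** *Consider logistic or Poisson regression with the canonical link, an intercept and a fixed number of uniformly bounded covariates. Suppose that the empirical distribution of the rows of $X$ converges to a law with non-singular second moment matrix. Give the intercept-only reference model a fixed proper prior with continuous positive density. Give every other model an IEP prior with $X^*=X$ and a baseline as in Section 5.1 satisfying (6). Take $\delta=n$, or choose $\delta$ as in Corollary 1.*

*For fixed true coefficients and fixed positive model probabilities, the posterior probability of the smallest true model tends to one in probability.*

The permitted baselines include non-degenerate normal priors. For logistic regression they also include the Jeffreys prior $|A_n''|^{1/2}$, which is uniformly bounded and is integrable (Ibrahim and Laud, 1991).

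## 6 Examples

Each example satisfies Proposition 3(i) in its natural parametrization. We describe the limits in more familiar coordinates.

**Exponential data.** Test $\lambda=\lambda_0$ for the mean $\lambda$, with baseline $1/\lambda$. Then $L=\partial^2/\partial(\log\lambda)^2$, and the limiting prior is
$$\log\lambda\sim N(\log\lambda_0,\,2t).$$
This is the example in which the density-normalized power has no effect.

**A proportion.** With Bernoulli data and a uniform baseline, $Lu=\{\theta(1-\theta)u'\}'$. This generates a recurrent Wright–Fisher diffusion. For the null value $\theta_0$, the limiting density is
$$\sum_{j\ge0}(2j+1)e^{-j(j+1)t}\,\mathsf L_j(2\theta_0-1)\,\mathsf L_j(2\theta-1),$$
where $\mathsf L_j$ are the Legendre polynomials.

**A normal mean with unknown variance.** Test $\mu=0$ with baseline $1/\sigma$ and any proper reference prior on $\sigma$. Here $L=\sigma^2\partial_\mu^2+\tfrac12(\sigma\partial_\sigma)^2$. Thus $\log\sigma$ is a standard Brownian motion, and $\mu_t=\sqrt2\int_0^t\sigma_s\,dW_s$ for an independent Brownian motion $W$. Time reversal and the identity of Bougerol (1983) give the limiting prior of the effect size:
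$$\mu/\sigma\ \overset{d}{=}\ \sqrt2\,\sinh(\sqrt t\,Z),\qquad Z\sim N(0,1).$$

**Logistic regression.** Take the design of Corollary 2 and a fixed non-degenerate normal baseline. Then $\|I(\beta)^{-1}\|\le Ce^{C|\beta|}$. A cutoff $\psi_R$ falling linearly from one to zero between the radii $R$ and $R+1$ therefore satisfies
$$\int\nabla\psi_R^TI^{-1}\nabla\psi_R\,\pi\to0.$$
This implies recurrence, and hence non-explosion (Fukushima, Oshima and Takeda, 2011, Section 1.6). So (8) applies.

## 7 Discussion

The PCEP prior can be read as a hierarchy of ordinary imaginary samples. In this form it extends to general parametric models. Theorems 1 and 2 show that the choice $\delta=n$ keeps its meaning there.

The results have limits. The dimension is fixed and the reference prior is proper. In singular models we prove two-sided bounds, but not convergence, and the constants depend on the compact parameter set. When $L$ is explosive, as for the Jeffreys baseline with Bernoulli data, Theorem 2 gives BIC behaviour without identifying the limiting prior. We make no claim about information consistency.

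A draw from the prior requires $\delta$ posterior simulations. In the non-explosive case, Theorem 2 suggests simulating the limiting diffusion instead. We have not assessed this numerically.

# Appendix

Positive constants $c$ and $C$ may change from line to line. Write
$$\mathcal E(u,v)=\langle u,v-Kv\rangle=\tfrac12\iint\{u(\eta)-u(\theta)\}\{v(\eta)-v(\theta)\}\,K(\theta,d\eta)\,\pi(\theta)d\theta,$$
and $\mathcal E(u)=\mathcal E(u,u)$. By (2), $\mathcal E(u)$ is the Bayes risk of the posterior mean $T$ of $u$. The bias–variance decomposition and the inequality $K^2\le K$ give
$$\mathcal E(u)=\int\operatorname{Var}_\theta(T)\,\pi(\theta)d\theta+\|u-Ku\|_2^2,\qquad \|Ku\|_2^2\le\|u\|_2^2-\mathcal E(u). \tag{9}$$

## A Upper bound for the chain confined to a convex set

Let $U\subset\Theta$ be compact and convex, with non-empty interior. Let $k_j^U(\theta,\cdot)$ be the density of $\theta_j$ on the event $\{\theta_1,\dots,\theta_j\in U\}$, given $\theta_0=\theta$. It is symmetric on $U\times U$.

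**Lemma 1.** *Suppose that (3) and $1/b\le\pi\le b$ hold on $U$. Then, with $C=C(U,b)$,*
$$\int_U|\nabla Ku|^2d\theta\le CN\,\mathcal E(u)\qquad(u\in L^2(\pi)), \tag{10}$$
$$k^U_j(\theta,\eta)\le C\max\{1,N/j\}^{d/2}\qquad(\theta,\eta\in U,\ j\ge1). \tag{11}$$

*Proof.* For $\theta,\eta\in U$ with $N|\eta-\theta|^2\le1$, the Cauchy–Schwarz inequality gives
$$|Ku(\eta)-Ku(\theta)|^2=\operatorname{Cov}_\theta(T,f_\eta/f_\theta)^2\le N|\eta-\theta|^2\operatorname{Var}_\theta(T).$$
Integrate over $\theta$ with $\eta-\theta$ fixed, and use (9). The difference-quotient characterization of $H^1$ gives (10).

Let $V$ be the part of $U$ within distance $N^{-1/2}$ of $\theta$. By convexity, its volume satisfies $|V|\ge cN^{-d/2}$. Since $m\ge b^{-1}\int_Vf_\xi\,d\xi$, Jensen's inequality gives
$$k(\theta,\theta)=\int\frac{f_\theta^2}{m}\le\frac b{|V|^2}\int_V\Big(\int\frac{f_\theta^2}{f_\xi}\Big)d\xi\le CN^{d/2}. \tag{12}$$
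Also $k(\theta,\eta)^2\le k(\theta,\theta)k(\eta,\eta)$. This proves (11) for $j=1$.

Nash's inequality on $U$ states that, for $v\in H^1(U)$ and $0<\varepsilon\le1$,
$$\int_Uv^2\le C\varepsilon\int_U|\nabla v|^2+C\varepsilon^{-d/2}\Big(\int_U|v|\Big)^2.$$
Let $u$ be supported in $U$, with $\|u\|_1\le1$. Apply this inequality to $Ku$, and bound $\|u-Ku\|_2^2$ by (9). For some $C_1\ge1$,
$$\|u\|_2^2\le C_1\{\varepsilon N\mathcal E(u)+\varepsilon^{-d/2}\}\qquad(1/N\le\varepsilon\le1). \tag{13}$$

Put $a_j=\|k_j^U(\theta,\cdot)\|_2^2$. This sequence is non-increasing, and $a_1\le CN^{d/2}$. Let $\Lambda=C_1d$. For $\Lambda\le j\le N$, use (9) and (13) with $\varepsilon=j/(\Lambda N)$:
$$a_{j+1}\le(1-d/j)\,a_j+\Lambda^{1+d/2}j^{-1}(N/j)^{d/2}.$$
Since $\{j/(j+1)\}^{d/2}\ge1-d/(2j)$, induction gives $a_j\le C(N/j)^{d/2}$ for $j\le N$. Monotonicity gives $a_j\le C$ for $j>N$. For $j\ge2$, split the path at time $\lfloor j/2\rfloor$ and apply Cauchy–Schwarz to obtain (11). ∎

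## B Proof of Theorem 1

Part (a) is (11) with $U=\Theta$.

### Part (b)

We may assume $t\le1$. By Jensen's inequality and (4),
$$\log k(\theta,\eta)\ge E_\eta\log(f_\theta/f_\eta)+E_\eta\log(f_\eta/m)\ge-N.$$
So $k_j\ge e^{-N}$ for all $j$. It therefore suffices to treat $N$ larger than a constant depending on $\Theta$, $b$ and $t$.

Fix a starting point $\theta_0$. Put $u_j=k_j(\theta_0,\cdot)$ and $H_j=-\int\pi\log u_j$, so that $0\le H_j\le N$. For a given $j$, let $T$ be the posterior mean of $u_j$, and define
$$v=\log u_{j+1},\qquad w_\theta=T/E_\theta T,\qquad\gamma(\theta)=-E_\theta\log w_\theta\ge0.$$
Since $\log T$ is at least the posterior mean of $\log u_j$,
$$\Gamma:=\int\gamma\,\pi\le H_j-H_{j+1}. \tag{14}$$

*Step 1: comparison of nearby points.* Let $N|\eta-\theta|^2\le1$ and $\ell=f_\eta/f_\theta$. Then $e^{v(\eta)-v(\theta)}=E_\theta(w_\theta\ell)$. Using (3) in both directions gives $E_\theta\ell^2\le2$ and $-E_\theta\log\ell\le\log2$. Also
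$$\gamma(\theta)=E_\theta(w_\theta-1-\log w_\theta)\ge\tfrac12E_\theta(1-w_\theta)_+^2.$$
The Cauchy–Schwarz and Jensen inequalities now give, respectively,
$$E_\theta(w_\theta\ell)\ge1-2\sqrt{\gamma(\theta)},\qquad\log E_\theta(w_\theta\ell)\ge-\gamma(\theta)-\log2.$$
Use the first bound when $\gamma(\theta)\le1/16$, and the second otherwise. In either case,
$$v(\theta)-v(\eta)\le\gamma(\theta)+4\sqrt{\gamma(\theta)}. \tag{15}$$

*Step 2: comparison of all points.* Take $\theta$ and $\eta$ independent and uniform on $\Theta$. Divide the segment between them into $\lceil\operatorname{diam}(\Theta)\sqrt N\rceil$ equal parts. Each division point has Lebesgue density at most $2^d/|\Theta|$. Summing (15) along the segment, and using the bounds on $\pi$, gives
$$\iint\{v(\theta)-v(\eta)\}_+\,\pi(\theta)\pi(\eta)\,d\theta\,d\eta\le C\sqrt N(\Gamma+\sqrt\Gamma). \tag{16}$$

For $j\ge tN/4$, part (a) gives $u_{j+1}\le C_t$. The set $\{u_{j+1}\ge1/2\}$ then has baseline probability at least $1/(2C_t)$. So the left side of (16) is at least $(H_{j+1}-\log2)/(2C_t)$. With (14), this shows that for some $c_t\in(0,1]$,
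$$H_j-H_{j+1}\ge c_t\min\{H_{j+1}/\sqrt N,\ H_{j+1}^2/N\}\quad\text{if }j\ge tN/4\text{ and }H_{j+1}\ge2. \tag{17}$$

*Step 3: iteration.* The sequence $H_j$ is non-increasing and at most $N$. By (17), it falls below $\sqrt N$ within $O(\sqrt N\log N)$ steps after time $tN/4$. For large $N$, this is fewer than $tN/8$ steps. From then on, as long as $H_{j+1}\ge2$, (17) gives
$$1/H_{j+1}-1/H_j\ge c_t/(2N).$$
After $tN/16$ further steps, $H_j\le C_t':=\max\{2,32/(c_tt)\}$. In particular, this bound holds for $j\ge\lfloor tN/2\rfloor$, whatever the starting point. For $\delta\ge tN$, Jensen's inequality gives
$$k_\delta(\theta,\eta)=\int k_{\lfloor\delta/2\rfloor}(\theta,\cdot)\,k_{\lceil\delta/2\rceil}(\eta,\cdot)\,\pi\ \ge\ e^{-2C'_t}.$$

### Part (c)

Let $\bar g_i$ be the average of $g$ over the $i$th imaginary sample. Then
$$\varphi(\theta_j)-\varphi(\theta_0)=\sum_{i=1}^j\{\bar g_i-\varphi(\theta_{i-1})\}-\sum_{i=1}^j\{\bar g_i-\varphi(\theta_i)\}.$$
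Start the chain from $\pi$. The first sum is a martingale, and the second is the same sum for the time-reversed chain. By Hoeffding's lemma, each sum, and their difference, is a variable $Z$ with $E\exp\{nZ^2/(Cj)\}\le2$.

Suppose that another law has a density of $L^2$ norm at most $A$ with respect to this stationary law. The Jensen and Cauchy–Schwarz inequalities show that, under it,
$$E|Z|\le C\sqrt{(j/n)\log(2A)}.$$

Now start the chain at $\theta$. On a time block $[j,\min\{2j,\delta\}]$, part (a) allows $A=C(N/j)^{d/4}$. In the first round, $E|\bar g_1-\varphi(\theta)|\le n^{-1/2}$. For $\bar g_1-\varphi(\theta_1)$, the relevant density is $f_\theta/m$, whose $L^2$ norm is at most $CN^{d/4}$ by (12). Summing over the first round and the blocks with $j=1,2,4,\dots<\delta$ proves (c). ∎

## C Local estimates in regular models

Assume (A1)–(A3), and let $n$ be large. Norms and $\mathcal E$ now refer to $\pi_n$.

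Fix a closed ball $U\subset\Theta$ of radius $3r\le1/2$. Let $U_1$ and $U_2$ be the concentric balls of radii $r$ and $2r$. By (A1), Lemma 1 applies on $U$ with $N=Cn$. Put
$$\varepsilon_j=(j/n)^{1/4}.$$

For $\theta\in U$, the argument for (12), now with (A1), gives
$$\|k(\theta,\cdot)\|_3^3\le\int f_\theta^3/m^2\le Cn^d.$$
For any set $A$, the Cauchy–Schwarz inequality gives
$$\|1_Ak(\theta,\cdot)\|_2^4\le K(\theta,A)\,\|k(\theta,\cdot)\|_3^3.$$
In particular $\|k(\theta,\cdot)\|_2\le Cn^{d/4}$. Together with (A2), we obtain for $u\ge0$ and $\theta\in U$,
$$Ku(\theta)\le Cn^{d/2}\|u\|_*,\qquad\int_{|\eta-\theta|>\varepsilon_1}u(\eta)\,K(\theta,d\eta)\le Ce^{-c\sqrt n}\|u\|_*. \tag{18}$$
Here $\|\cdot\|_*=\|\cdot\|_2$. Under (A4), these inequalities also hold with $\|\cdot\|_*=\|\cdot\|_1$. The operator $K$ contracts both norms.

**Lemma 2.** *If $\theta\in U_2$ and $15\varepsilon_l\le r$, the chain started at $\theta$ satisfies*
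$$\Pr\Big(\max_{i\le l}|\theta_i-\theta|>14\varepsilon_l\Big)\le q_l:=Ce^{-c\sqrt{n/l}}.$$

*Proof.* Let $Q$ be the law of the chain started from $\pi_n$. It may have infinite mass, and it is invariant under time reversal. We first show that
$$Q(\theta_0,\dots,\theta_j\in U,\ |\theta_j-\theta_0|>x)\le Ce^{-cnx^2/j}. \tag{19}$$

Put $\Delta(\theta,\eta)=(\eta-\theta)1\{|\eta-\theta|\le1\}$ and $\zeta(\theta)=\int\Delta(\theta,\eta)K(\theta,d\eta)$. For $\theta\in U$, (A2) says that $\Delta$ is sub-Gaussian with scale $Cn^{-1/2}$. In particular $|\zeta(\theta)|\le Cn^{-1/2}$. Hence the martingale
$$M=\sum_{i=1}^j1\{\theta_{i-1}\in U\}\{\Delta(\theta_{i-1},\theta_i)-\zeta(\theta_{i-1})\}$$
satisfies $Q(\theta_0\in U,|M|>x)\le Ce^{-cnx^2/j}$.

Let $M'$ be the same sum for the reversed path. It obeys the same bound on $\{\theta_j\in U\}$. On paths that remain in $U$,
$$M-M'=2(\theta_j-\theta_0)+\zeta(\theta_j)-\zeta(\theta_0).$$
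This proves (19), the case $x\le C\sqrt{j/n}$ being trivial.

For the chain started at $\theta$, consider two kinds of bad event.

1. For some $i\le l$, $\theta_{i-1}\in U$ and $|\theta_i-\theta_{i-1}|>\varepsilon_1$.
2. For some power of two $j$, and some positive multiple $a$ of $j$ with $a+j\le l$, the chain stays in $U$ until time $a+j$ and $|\theta_{a+j}-\theta_a|>\varepsilon_j$.

The first has probability at most $Cne^{-c\sqrt n}$. For given $a$ and $j$, (11), (19) and the Markov property bound the probability of the second by $C(n/j)^{d/2}e^{-c\sqrt{n/j}}$. There are at most $n/j$ choices of $a$. Summing over $j$ gives a total of at most $q_l$, after adjusting the constants.

Every interval $[1,i]$ with $i\le l$ is a concatenation of intervals $[a,a+j]$ of this form, with at most two of each length. Suppose that no bad event occurs, and that $\theta_0,\dots,\theta_{i-1}$ lie within $14\varepsilon_l$ of $\theta$. Then $\theta_i\in U$, and so
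$$|\theta_i-\theta|\le\varepsilon_1+\frac{2\varepsilon_l}{1-2^{-1/4}}\le14\varepsilon_l.$$
Induction on $i$ completes the proof. ∎

**Lemma 3.** *For each $t_0>0$ there are constants such that, for large $n$ and all $u\ge0$,*
$$\sup_{j\ge t_0n}\ \sup_{\eta\in U_1}K^ju(\eta)\le C\|u\|_1+Ce^{-c\sqrt n}\|u\|_*.$$

*Proof.* Write $u_j=K^ju$. Start the chain at $\eta\in U_2$, and let $15\varepsilon_l\le r$. Let $w_{\eta,l}$ be the density of $\theta_l$ on the event that the chain stays within $14\varepsilon_l$ of $\eta$ until time $l$. It is bounded by $C(n/l)^{d/2}$ by (11), and has mass at least $1-q_l$ by Lemma 2.

Stop the chain when it first leaves this ball. If the exit step has length at most $\varepsilon_1$, the exit point is within $15\varepsilon_l$ of $\eta$. Longer exit steps are controlled by (18), summed over at most $n$ possible times. The strong Markov property therefore gives, for $j\ge l$,
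$$0\le u_j(\eta)-\langle w_{\eta,l},u_{j-l}\rangle\le q_l\sup_{\substack{j-l\le i<j\\|\xi-\eta|\le15\varepsilon_l}}u_i(\xi)+Ce^{-c\sqrt n}\|u\|_*. \tag{20}$$
The inner product is at most $C(n/l)^{d/2}\|u\|_1$.

Choose $s\le t_0/2$ so small that $95s^{1/4}\le r$, and that $q_l\le2^{-1-d/2}$ whenever $l\le sn$. Let $l$ be a power of two in $[sn/2,sn]$. Starting with $\eta\in U_1$ and $j\ge t_0n$, apply (20) successively with $l,l/2,\dots,1$.

The total displacement is at most $95\varepsilon_l\le r$, so all points remain in $U_2$. The time used is at most $2l-1$, so all time indices remain positive. The inner products and error terms contribute geometric series. The last supremum is at most $Cn^{d/2}\|u\|_*$ by (18), and it carries the factor $q_1=Ce^{-c\sqrt n}$. ∎

Apply Lemma 3 to $u=k(\theta,\cdot)$, covering compact sets by finitely many balls. For each compact $F$ and each $t_0>0$, we obtain for large $n$
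$$k_j(\theta,\eta)\le C\qquad(j\ge t_0n,\ \theta,\eta\in F). \tag{21}$$
Under (A4), the same bound holds for all $\theta\in\Theta$ and $\eta\in F$.

## D Proof of Theorem 2 and Corollary 1

We use two standard facts about locally uniformly parabolic equations in divergence form (Nash, 1958; Aronson, 1968; see Sturm, 1996, for weighted measures).

* Local weak solutions of $\partial_tv=Lv$ are locally Hölder continuous, with bounds controlled by their local suprema.
* Let $\Omega$ be a smooth bounded domain with closure in $\Theta$. Its Dirichlet heat kernel $p^\Omega$ is continuous and positive on $(0,\infty)\times\Omega^2$. Every non-negative weak solution on $(0,\infty)\times\Theta$ satisfies
$$v(t,\eta)\ge\int_\Omega p^\Omega_{t-s}(\theta,\eta)v(s,\theta)\pi(\theta)\,d\theta\qquad(0<s<t,\ \eta\in\Omega). \tag{22}$$

### Step 1: one round

Fix $\theta$. Put $Z_n(z)=f_{\theta+z/\sqrt n}/f_\theta$ and $\tilde Z_n(z)=\exp(z^TW_n-z^TI(\theta)z/2)$.

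For each $z$, the variables $Z_n(z)$ are uniformly integrable, since they and their limit in law have mean one. Restrict to an event on which $W_n$ is bounded, and apply dominated convergence in $z$. This gives $\int_{|z|\le R}|Z_n-\tilde Z_n|\,dz\to0$ in probability, for every $R$.

By (A2), the posterior mass of $\{|z|>R\}$ is small in probability when $R$ is large. Consequently
$$\log m(y)=\log f_\theta(y)-\tfrac d2\log n+O_P(1). \tag{23}$$
It also follows that the posterior of $z=\sqrt n(\eta-\theta)$ is within $o_P(1)$ of $N(I^{-1}W_n,I^{-1})$ in total variation.

Let $\kappa_n(\theta,\cdot)$ be the density of $z$ under $K(\theta,\cdot)$. Averaging over the data shows that it converges in $L^1$ to the $N(0,2I(\theta)^{-1})$ density $\kappa(\theta,\cdot)$.

### Step 2: compactness

In Steps 2–5, assume that $\pi_0$ has compact support. By (21),
$$\|h_j\|_2^2=\iint k_{2j}\,d\pi_0\,d\pi_0\le C\qquad(j\ge t_0n).$$
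Since the spectrum of $K$ lies in $[0,1]$, the spectral theorem gives
$$n\mathcal E(h_j)+n\|h_{j+1}-h_j\|_2\le C\qquad(j\ge2t_0n).$$

Put $v_n(s)=h_{\lfloor sn\rfloor}$. By (10), $v_n(s)$ is bounded in $H^1_{\rm loc}(\Theta)$, uniformly for $s$ in compact subsets of $(0,\infty)$. The theorems of Rellich and Arzelà–Ascoli give a subsequence along which $v_n(s)\to v(s)$ in $L^2_{\rm loc}$, locally uniformly in $s$. For each $s$, the convergence is also weak in $H^1_{\rm loc}$. Moreover $v\ge0$ and $\int v(s)\pi\le1$.

### Step 3: the heat equation

Fix $s>0$ and $\psi\in C_c^\infty(\Theta)$. We claim that
$$n\mathcal E(\psi,v_n(s))\to\int\nabla\psi^TI^{-1}\nabla v(s)\,\pi. \tag{24}$$

By (A2) and the symmetry of $k$, we have $n\mathcal E(\psi)\le C$. For $n\ge R^2$, pairs with $|\eta-\theta|>R/\sqrt n$ contribute at most $Ce^{-cR^2}$ to $n\mathcal E(\psi)$. By Cauchy–Schwarz, a bound of the same form holds for their contribution to the left side of (24).

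For the remaining pairs, write $\eta=\theta+z/\sqrt n$. We may restrict $\theta$ to a fixed relatively compact neighbourhood $O$ of the support of $\psi$. In $L^2(O\times\{|z|\le R\})$, Step 1 gives $\sqrt{\kappa_n}\to\sqrt\kappa$ strongly. In the same space, Step 2 gives the weak convergence
$$V_n:=\sqrt n\{v_n(s,\theta+z/\sqrt n)-v_n(s,\theta)\}\ \rightharpoonup\ z^T\nabla v(s,\theta).$$

Hence $V_n\sqrt{\kappa_n}$ converges to $z^T\nabla v\sqrt\kappa$ against bounded test functions. It is bounded in $L^2$, because $n\mathcal E(v_n(s))\le C$. It therefore converges weakly in $L^2$. The other factor in the energy converges strongly:
$$\sqrt n\{\psi(\theta+z/\sqrt n)-\psi(\theta)\}\sqrt{\kappa_n}\,\pi_n\ \to\ z^T\nabla\psi\,\sqrt\kappa\,\pi.$$
Let $n\to\infty$ and then $R\to\infty$. Since $\kappa$ has covariance $2I^{-1}$, we obtain (24).

Now sum the identity $\langle\psi,h_{j+1}-h_j\rangle=-\mathcal E(\psi,h_j)$ over $j$, and use dominated convergence in time. It follows that $v$ is a weak solution of $\partial_sv=Lv$. We take its continuous version.

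### Step 4: uniform convergence

Apply (20) with $u=h_1$ and $l=\lfloor sn\rfloor$, where $s<t/2$ is small. By (21) and the bound $\|h_1\|_2\le Cn^{d/4}$,
$$\sup_{\eta\in U_1}|h_\delta(\eta)-\langle w_{\eta,l},h_{\delta-l}\rangle|\le Ce^{-c/\sqrt s}+o(1),$$
where $C$ does not depend on $s$.

For fixed $s$, the functions $w_{\eta,l}$ are uniformly bounded, and $h_{\delta-l}\to v(t-s)$ in $L^2(U)$. We may therefore replace $h_{\delta-l}$ by $v(t-s)$. Each $w_{\eta,l}$ is supported within $14s^{1/4}$ of $\eta$, and its mass lies between $1-Ce^{-c/\sqrt s}$ and one. Letting $s\to0$ and using the continuity of $v$, we find that $h_\delta\to v(t)$ uniformly on $U_1$.

### Step 5: identification of the limit

Lemma 2 shows that, for continuous compactly supported $\psi$,
$$\int\psi\,v(s)\,\pi\to\int\psi\,d\pi_0\qquad(s\to0).$$
Insert such a function, with $0\le\psi\le1$ and support in $\Omega$, into the integral in (22). Let $s\to0$, then $\psi\uparrow1_\Omega$, and finally $\Omega\uparrow\Theta$. This gives $v(t)\ge h_t^\infty$, and proves (a).

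The function $h^\infty$ is an increasing limit of weak solutions bounded by $v$, so it is continuous. If $L$ is non-explosive, then
$$\int h_t^\infty\pi=1\ge\int v(t)\pi.$$
Hence $v(t)=h_t^\infty$, and the whole sequence converges.

### Step 6: general reference priors

Assume (A4), and take compact sets $F_i\uparrow\Theta$. By (21), on any fixed compact set, the part of $h_\delta$ coming from outside $F_i$ is at most $C\pi_0(F_i^c)$. The constant does not depend on $i$ or on large $n$.

Apply Steps 2–5 to the normalized restriction of $\pi_0$ to each $F_i$, and take a diagonal subsequence. Letting $i\to\infty$ proves (a) and the locally uniform convergence in (c). In both cases, convergence in total variation follows from Scheffé's lemma.

### Step 7: Bayes factors

By (1),
$$E_\theta|B_\delta/B^N-h_\delta(\theta)|\le\int|h_\delta(\eta)-h_\delta(\theta)|\,K(\theta,d\eta).$$
The integral over $|\eta-\theta|\le\varepsilon_1$ tends to zero by (a). By (18) and (A2), the remainder is at most
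$$Ce^{-c\sqrt n}\{\|h_1\|_*+h_\delta(\theta)\}.$$
This also tends to zero: use the $L^2$ norm when $\pi_0$ has compact support, and the $L^1$ norm under (A4).

By (a), $h_\delta(\theta)$ is eventually bounded above and away from zero. So (23) gives (7). In the non-explosive case $h_\delta(\theta)\to h_t^\infty(\theta)$, which gives (8). The assertion for $\delta/n\to0$ follows from Lemma 2 and the tightness of $\pi_0$. ∎

### Proof of Corollary 1

By (21), both $h_j(\theta)$ and $E_\theta(B_j/B^N)=h_{j+1}(\theta)$ are bounded uniformly over $j\ge t_0n$. Theorem 2(b) and dominated convergence then show that the mixture Bayes factor, divided by $B^N$, equals
$$\int h_{\lceil nt\rceil}(\theta)\,G(dt)+o_P(1).$$
The integral is bounded. By Fatou's lemma, its lower limit is at least $\int h_t^\infty(\theta)\,G(dt)>0$. In the non-explosive case, it converges to this value. ∎

## E Proof of Proposition 3 and Corollary 2

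### Exponential families

Fix $\theta\in F$ and put $R=S_n-A_n'(\theta)$. Then
$$\log(f_\eta/f_\theta)=n\{(\eta-\theta)^TR-D_n(\theta,\eta)\},\qquad E_\theta e^{n\lambda^TR}=e^{nD_n(\theta,\theta+\lambda)}.$$
Within a fixed distance $\rho$ of $\theta$, we have $D_n(\theta,\eta)\le C|\eta-\theta|^2$. By convexity, for all $\eta$,
$$D_n(\theta,\eta)\ge c_0\min\{|\eta-\theta|^2,|\eta-\theta|\}.$$

These relations give (A1), (A3) and the stated sufficient conditions for (6). They also give $P_\theta(|R|>x)\le Ce^{-cnx^2}$ for $x\le1$. Moreover,
$$f_\eta/f_\theta\le e^{-nD_n(\theta,\eta)/2}\quad\text{if }x\le1,\ |R|\le c_0x/2\text{ and }|\eta-\theta|\ge x. \tag{25}$$

For a small constant $c$, take the ball of radius $n^{-1/2}$ centred at $\theta+cR/\max\{1,|R|\}$. Integrating the likelihood over the half of this ball that lies in the direction of $R$ gives
$$f_\theta/m\le Cn^{d/2}\exp(-cn\min\{|R|^2,1\}). \tag{26}$$

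On the event $|R|\le c_0x/2$, (25) and (26) bound the posterior mass of $\{|\eta-\theta|>x\}$ by
$$Cn^{d/2}\int_{|\eta-\theta|>x}e^{-nD_n(\theta,\eta)/2}\pi_n(\eta)\,d\eta\le Ce^{-cnx^2}.$$
Here we used a Gaussian integral within distance $\rho$ of $\theta$, and (6) beyond that distance. This proves (A2).

For (A4), write $k(\theta,\eta)=E_\eta(f_\theta/m)$ and put $x=\min\{|\eta-\theta|,1\}$. On $\{|R|>c_0x/2\}$, use (26) directly. On the complement, $f_\theta/m\le Cn^{d/2}$, and (25) bounds its $P_\eta$-probability by $e^{-cnx^2}$.

### Identically distributed observations

Condition (A1) follows by taking products. Condition (A3) is Theorem 7.2 of van der Vaart (1998).

For (A2), let $\mathcal A=\{|\bar g-E_\theta g|\le c_0x/2\}$. By Hoeffding's inequality, $P_\theta(\mathcal A^c)\le Ce^{-cnx^2}$. Similarly,
$$P_\eta(\mathcal A)\le C\exp(-cn\min\{|\eta-\theta|^2,1\})\qquad(|\eta-\theta|>x).$$
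The Cauchy–Schwarz inequality and (12) now give
$$K(\theta,\{|\eta-\theta|>x\})\le P_\theta(\mathcal A^c)+\Big\{k(\theta,\theta)\int_{|\eta-\theta|>x}P_\eta(\mathcal A)\pi(\eta)\,d\eta\Big\}^{1/2}\le Ce^{-cnx^2}.$$
This completes the proof of Proposition 3. ∎

### Proof of Corollary 2

Each candidate model satisfies Proposition 3(i). Let $\theta$ be the true coefficient vector.

A model of dimension $d_\ell$ that contains $\theta$ has log marginal likelihood
$$\log f_\theta(y)-\tfrac12d_\ell\log n+O_P(1).$$
This follows from (7) or Corollary 1, and from (23) for the reference model. Among these models, the smallest therefore dominates.

A model that does not contain $\theta$ lies at positive distance from it within the full model. By (25), with probability tending to one, its likelihood is everywhere at most $e^{-cn}f_\theta(y)$. Its prior is proper, so its marginal likelihood obeys the same bound. There are finitely many models, and the result follows. ∎
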